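\documentclass{article}
\usepackage[textwidth=400pt,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{{\bf x}}
\newcommand{\uu}{{\bf u}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Cube-Root Law for Online Multiclass Classification with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online linear classification with $K$ classes when the learner is told only whether its label was correct. Kaneko, Sato and Sugiyama gave a polynomial mistake bound for comparators that score the wrong classes almost equally: the total \emph{spread} $\alpha$ of these scores must be smaller than the margin. We determine what efficient learners can achieve at every spread, up to logarithmic factors in the exponent. For a comparator of norm $B$ and margin one, a parameter-free kernel algorithm makes $K(\alpha B)^{O(\alpha^{1/3}\log^3\alpha)}$ mistakes in expectation. Under a sparse learning-with-errors (LWE) assumption, every polynomial-time learner makes $B^{\Omega(\alpha^{1/3})}$ mistakes for each large fixed $\alpha$. For growing $\alpha$, nearly the same lower bound follows from the exponential hardness of ordinary LWE. We also show that a deterministic learner that uses only complementary labels, and never explores, has a polynomial mistake bound for every fixed spread.
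\end{abstract}

\section{Introduction}
Suppose that instances in the unit ball are classified with margin one by $K$ weight vectors of total norm $B$. With full feedback, the multiclass perceptron makes $O(B^2)$ mistakes \cite{CS}. With \emph{partial} (or bandit) feedback, $\tilde O(KB^2)$ mistakes are possible if computation is unlimited \cite{DH}. Efficient algorithms have weaker guarantees. The bound for the Banditron \cite{Banditron} grows like $\sqrt T$ over $T$ rounds. The kernel algorithm of Beygelzimer et al.\ \cite{BPS} has the bound
\begin{equation}\label{old}
\min\bigl\{2^{\tilde O(K\log^2B)},\ 2^{\tilde O(\sqrt B\log K)}\bigr\},
\end{equation}
which is independent of $T$ but is not polynomial. They obtain a polynomial bound when a single hyperplane separates each class from the rest.

Kaneko, Sato and Sugiyama \cite{KSS} introduced a different quantity. Their algorithm, CSPA, treats a rejected label as a \emph{complementary label} \cite{Ishida}, and their analysis depends on how unequally the comparator scores the wrong classes. We call this quantity the \emph{spread} $\alpha$. Their bound is polynomial for fixed $\alpha<1$ and diverges as $\alpha\to1$. It leaves open whether efficient learning breaks down at some finite spread, and whether the spread measures the difficulty of the problem or only that of one update rule.

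We show that there is no breakdown at any finite spread, and that the spread governs the degree of the best polynomial mistake bound of an efficient learner. Our contributions are the following.
\begin{itemize}
\item We prove the expected mistake bound $K(\alpha B)^{O(\alpha^{1/3}\log^3\alpha)}$ for one efficient algorithm, simultaneously for all $\alpha,B\ge2$ (Section \ref{upper}).
\item We prove the bound $K^2(\alpha B)^{O(\alpha^{2/3}\log^3\alpha)}$ for a deterministic algorithm that learns from complementary labels alone (Section \ref{upper}).
\item We prove, under LWE assumptions, that no efficient algorithm can replace $\alpha^{1/3}$ by a smaller power of $\alpha$ (Section \ref{lower}).
\end{itemize}

The main step is a construction of polynomials that recognize the largest entry of a probability vector. When this entry leads by $\delta$, their degree is $\tilde O(\delta^{-1/3})$, however many entries there are. The construction uses Chebyshev polynomials and Newman's rational functions \cite{Newman}, which were applied to intersections of halfspaces in \cite{BRS,KS08} and give the two terms of \eqref{old}. A cube root also arises from balancing Chebyshev polynomials against a second construction in the learning of DNF \cite{KS04}. Our lower bound writes lattice decryption with quadratic thresholds, as in \cite{KSh,Tiegel}. It encodes blocks of a sample by indicator vectors, in the spirit of \cite{DV,BBTV}, and hides rare examples among common ones, as in apple tasting \cite{HLL}.

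\section{Preliminary}
We write $[K]=\{1,\dots,K\}$ and assume $K\ge3$. Logarithms are to base two.

\subsection{Problem setting}
In round $t$, an adversary chooses $\x_t\in\mathbb R^d$ with $\|\x_t\|\le1$ and a label $y_t\in[K]$. The learner sees $\x_t$, proposes $\tilde y_t\in[K]$, and is told whether $\tilde y_t=y_t$. A round with $\tilde y_t\ne y_t$ is a mistake. Our upper bounds allow the adversary to react to past rounds. Our lower bounds use sequences fixed in advance.

\subsection{Model}
A comparator is a tuple $U=(\uu_1,\dots,\uu_K)$ with norm $\|U\|=(\sum_i\|\uu_i\|^2)^{1/2}$. It gives class $i$ the score $s_i=\uu_i^\top\x$. We call an example $(\x,y)$ \emph{$\alpha$-regular} for $U$ if
\begin{equation}\label{regular}
s_y\ge s_j+1\quad(j\ne y)
\qquad\text{and}\qquad
\sum_{j\ne y}\Bigl(s_j-\min_{i\ne y}s_i\Bigr)\le\alpha .
\end{equation}
The sum in \eqref{regular} is the spread. The second condition is the hypothesis of Theorem 2 in \cite{KSS}, without the restriction $\alpha<1$.\footnote{We follow the statement of that theorem. Its proof uses the differences with the opposite sign, that is, $\sum_{j\ne y}(\max_{i\ne y}s_i-s_j)$. The two sums agree for $K=3$, and our lower bounds hold for both.} The lead of the correct class is not bounded from above.

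Our learners keep one score function $f_i$ per class. These lie in the reproducing kernel Hilbert space $\mathcal H$ of the kernel
\[
\kappa(\x,\x')=\frac1{1-\x^\top\x'/2},
\]
which was used in \cite{SSS,BPS}. Note that $\kappa(\x,\x)\le2$.

\section{Proposed Method}
Both algorithms start from $f_1=\dots=f_K=0$. In each round they compute $\hat y_t=\argmax_if_i(\x_t)$, with ties broken by index. The update rules are small variants of known ones; what is new is their analysis.

\subsection{Update rule with exploration}
\textbf{Algorithm R} is the one-versus-rest method of \cite{BPS} with a fixed threshold.
\begin{itemize}
\item If $f_{\hat y_t}(\x_t)\ge1/2$, propose $\tilde y_t=\hat y_t$. If this is wrong, subtract $\kappa(\x_t,\cdot)/4$ from $f_{\tilde y_t}$.
\item Otherwise, propose a uniformly random $\tilde y_t$. If this is correct, add $\kappa(\x_t,\cdot)/4$ to $f_{\tilde y_t}$.
\end{itemize}

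\subsection{Update rule without exploration}
\textbf{Algorithm D} always proposes $\tilde y_t=\hat y_t$. It does nothing after a correct answer. After a mistake it sets
\[
f_i\leftarrow f_i+\Bigl(\frac1K-{\bf 1}[i=\tilde y_t]\Bigr)\kappa(\x_t,\cdot)\qquad(i\in[K]).
\]
This is the complementary-label step of CSPA, taken in $\mathcal H$ with a constant step size.

Neither algorithm is given $\alpha$, $B$ or the horizon. After $m$ updates, a round takes $O(dm+K)$ arithmetic operations.

\section{Theoretical Analysis}
\subsection{Upper bounds}\label{upper}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\alpha,B\ge2$, and let $U$ be a comparator with $\|U\|\le B$ for which all but at most $N$ examples are $\alpha$-regular. Then, in any dimension and for any number of rounds:
\begin{enumerate}
\item[(a)] Algorithm R makes at most $K(1+N)(\alpha B)^{C\alpha^{1/3}\log^3\alpha}$ mistakes in expectation.
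\item[(b)] Algorithm D makes at most $K^2(1+N)(\alpha B)^{C\alpha^{2/3}\log^3\alpha}$ mistakes.
\end{enumerate}
\end{theorem}

Appendix A contains the proof. For fixed $\alpha$ both bounds are polynomial, in contrast to \eqref{old}, and the power of $K$ does not depend on $\alpha$. The linear dependence on $K$ in (a) is necessary even when a single instance is repeated.

The theorem also gives bounds in terms of the squared hinge loss used in \cite{KSS}. Suppose that $U$ has spread at most $\alpha$ in every round, and let $\ell_t^\star$ be its multiclass hinge loss. Every example with $\ell_t^\star\le1/2$ is $2\alpha$-regular for $2U$. Hence the theorem applies with $2\alpha$, $2B$ and $N\le4\sum_t(\ell_t^\star)^2$.

\subsection{Lower bounds}\label{lower}
An LWE sample with secret ${\bf z}\in\mathbb Z_q^n$ is a pair $({\bf a},b)$ with $b={\bf a}^\top{\bf z}+e\bmod q$. The secret is uniform and is shared by all samples, while ${\bf a}$ and the noise $e$ are drawn independently each time. In a \emph{null} sample, $b$ is instead uniform and independent of ${\bf a}$.

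Each assumption below asserts that there are constants $c_0,C_0>0$, moduli $16\le q\le n^{C_0}$, and noise distributions supported on $[-q/32,q/32]$ with the stated property.

\begin{assumption}[Sparse LWE]\label{sparse}
Let $k$ be any sufficiently large constant, and let ${\bf a}$ be uniform among vectors with $k$ nonzero entries. For every polynomial size bound and all large $n$, no circuit of that size distinguishes $n^{c_0k}$ LWE samples from null samples with advantage $1/2$.
\end{assumption}

\begin{assumption}[Exponential LWE]\label{dense}
Let ${\bf a}$ be uniform in $\mathbb Z_q^n$. For all large $n$, no circuit of size $2^{c_0n}$ distinguishes LWE samples from null samples with advantage $1/2$.
\end{assumption}

Sparse LWE was introduced and cryptanalyzed in \cite{JLS}; see also \cite{BBTV}. Assumption \ref{dense} is the usual exponential hardness of the problem of Regev \cite{Regev}. In both, $c_0$ may be arbitrarily small. The bound on the noise is mild: Gaussian noise of width $q/n$ violates it with probability $e^{-\Omega(n^2)}$.

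For a constant $g\ge1$, call a learner \emph{$g$-efficient} if round $t$ takes at most $(KBdt)^g$ steps on instances whose coordinates are rationals of $O(\log B)$ bits. The learner may be randomized, may use any form of hypothesis, and may know $\alpha$ and $B$. Algorithms R and D are efficient in this sense.

\begin{theorem}\label{thm:lower}
Fix a $g$-efficient learner. In each case below, for all sufficiently large $B$, there is a sequence with $K=O(\alpha^{1/3})$ and $d\le B^2$ on which the learner makes more than $M$ mistakes in expectation, although all examples are $\alpha$-regular for one comparator of norm at most $B$.
\begin{enumerate}
\item[(a)] Assumption \ref{sparse} holds, $\alpha$ is any sufficiently large constant, and $M=B^{c\alpha^{1/3}}$.
\item[(b)] Assumption \ref{dense} holds, $\log B\le\alpha\le B^c$, and $M=B^{c\alpha^{1/3}/\log\alpha}$.
\end{enumerate}
Here $c>0$ depends only on $c_0$ and $C_0$, and in (b) also on $g$.
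\end{theorem}

Appendix B contains the proof. To combine the two theorems, let $e(\alpha)$ be the infimum of all $e$ for which some efficient learner makes $O((KB)^e)$ expected mistakes on all $\alpha$-regular sequences. The learner, its constant $g$, and the hidden constant may depend on $\alpha$.

\begin{corollary}[Cube-root law]
Under Assumption \ref{sparse}, for all large $\alpha$,
\[
\Omega(\alpha^{1/3})\le e(\alpha)\le O(\alpha^{1/3}\log^3\alpha).
\]
\end{corollary}

Likewise, under Assumption \ref{dense}, the best efficient mistake bound for $\log B\le\alpha\le B^c$ and $K\le B$ is $B^{\alpha^{1/3\pm o(1)}}$.

\section{Discussions}
In the bound of \cite{KSS}, the spread enters only through a factor in front of a fixed polynomial in $K$ and $B$. Theorem \ref{thm:lower}(a) shows that no efficient algorithm has a bound of the form $F(\alpha)\,\mathrm{poly}(K,B)$ for all $\alpha$, whatever the function $F$. This effect needs both partial feedback and limited computation, since the bounds of \cite{CS,DH} do not depend on $\alpha$.

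Our results are not tight for deterministic learners. For them we prove only that the exponent lies between $\Omega(\alpha^{1/3})$ and $O(\alpha^{2/3}\log^3\alpha)$. Algorithm R needs a separate test for each class, whereas Algorithm D needs tests on a common scale, and putting them on one scale costs us another factor $\alpha^{1/3}$. We do not know whether this cost is necessary. Also, Theorem \ref{thm:upper} does not improve \eqref{old} when the spread is unrestricted, and both algorithms store examples instead of $O(Kd)$ weights.

\section{Conclusion}
We showed that every fixed spread permits efficient learning from partial feedback with polynomially many mistakes, even without exploration. Under LWE assumptions, the best degree of this polynomial is the cube root of the spread, up to logarithmic factors. Whether a deterministic learner can attain the cube root remains open.

\begin{thebibliography}{99}\small
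\bibitem{BBTV} K.~Bangachev, G.~Bresler, S.~Tiegel, and V.~Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. In \emph{STOC}, 2025.
\bibitem{BRS} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{JCSS}, 1995.
\bibitem{BPS} A.~Beygelzimer, D.~P\'al, B.~Sz\"or\'enyi, D.~Thiruvenkatachari, C.-Y.~Wei, and C.~Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In \emph{ICML}, 2019.
\bibitem{CS} K.~Crammer and Y.~Singer. Ultraconservative online algorithms for multiclass problems. \emph{JMLR}, 2003.
\bibitem{DH} A.~Daniely and T.~Helbertal. The price of bandit information in multiclass online classification. In \emph{COLT}, 2013.
\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
\bibitem{HLL} D.~Helmbold, N.~Littlestone, and P.~Long. Apple tasting. \emph{Information and Computation}, 2000.
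\bibitem{Ishida} T.~Ishida, G.~Niu, W.~Hu, and M.~Sugiyama. Learning from complementary labels. In \emph{NeurIPS}, 2017.
\bibitem{JLS} A.~Jain, H.~Lin, and S.~Saha. A systematic study of sparse LWE. In \emph{CRYPTO}, 2024.
\bibitem{Banditron} S.~Kakade, S.~Shalev-Shwartz, and A.~Tewari. Efficient bandit algorithms for online multiclass prediction. In \emph{ICML}, 2008.
\bibitem{KSS} T.~Kaneko, I.~Sato, and M.~Sugiyama. Online multiclass classification based on prediction margin for partial feedback. arXiv:1902.01056, 2019.
\bibitem{KS04} A.~Klivans and R.~Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{JCSS}, 2004.
\bibitem{KS08} A.~Klivans and R.~Servedio. Learning intersections of halfspaces with a margin. \emph{JCSS}, 2008.
\bibitem{KSh} A.~Klivans and A.~Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{JCSS}, 2009.
\bibitem{Newman} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 1964.
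\bibitem{Regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{JACM}, 2009.
\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 2011.
\bibitem{Tiegel} S.~Tiegel. Improved hardness results for learning intersections of halfspaces. In \emph{COLT}, 2024.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:upper}}
We first turn regular scores into a probability vector. We then construct polynomials that recognize its largest entry, and use them as comparators in $\mathcal H$. All hidden constants in this appendix are absolute. Put
\[
k=\lceil4\alpha^{1/3}\rceil\ge6,\qquad L=\lceil3\log k\rceil,\qquad \eps=9^{-L}\le k^{-9},\qquad m=C_1kL^3,
\]
where $C_1$ is a sufficiently large integer constant. We say that a probability vector $p\in\mathbb R^K$ \emph{has mode $y$} if $p_y\ge p_j+k^{-3}$ for all $j\ne y$. In particular, $p_y\ge k^{-3}$.

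\subsection{From scores to probabilities}
Subtracting the mean of the $\uu_i$ from each of them preserves \eqref{regular} and does not increase $\|U\|$. So assume $\sum_js_j=0$. Let $S_i=\sum_js_j^i$, and define the cubic polynomials
\[
r=50\alpha(S_2+\alpha^2)+6S_3,\qquad r_j=\frac rK+s_j(S_2+\alpha^2).
\]

\begin{lemma}\label{simplex}
If $(\x,y)$ is $\alpha$-regular, then $r\ge1$, and $p=(r_j/r)_j$ is a probability vector with mode $y$.
\end{lemma}
\begin{proof}
Let $b=-\min_js_j\ge0$, and let $\gamma=s_y-\max_{j\ne y}s_j\ge1$. The spread equals $(K-1)b-s_y$. Hence
\[
b\le\tfrac12(s_y+\alpha),\qquad Kb\le\tfrac32(s_y+\alpha).
\]
Every wrong score is at most $\alpha-b\le\alpha$, so $s_y\le\gamma+\alpha$.

Put $\psi=S_3/(S_2+\alpha^2)$ and $\Lambda=50\alpha+6\psi$. Then $r=\Lambda(S_2+\alpha^2)$ and $p_j=1/K+s_j/\Lambda$. Since all scores lie in $[-b,s_y]$, so does $\psi$. We claim that $\Lambda\ge\frac32(s_y+\alpha)$.

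If $s_y\le10\alpha$, then $b\le5.5\alpha$ and $\Lambda\ge17\alpha$, which suffices. Suppose that $s_y\ge10\alpha$, and write $s_j=-s_y/(K-1)+e_j$ for $j\ne y$. The vector $e$ is obtained by centering $(s_j+b)_{j\ne y}$, so $\|e\|_3\le\|e\|_2\le\alpha$. Therefore
\[
S_2+\alpha^2\le\tfrac32s_y^2+2\alpha^2\le1.52s_y^2,\qquad
S_3\ge s_y^3-(2^{-2/3}s_y+\alpha)^3\ge0.6s_y^3 .
\]
Thus $\psi\ge s_y/4$, which proves the claim.

The claim gives $r\ge1$ and $\Lambda\ge Kb$, so $p_j\ge0$. Clearly $\sum_jp_j=1$. Finally, $\Lambda\le50\alpha+6(\gamma+\alpha)\le64\alpha\gamma$, and so $p_y-p_j\ge\gamma/\Lambda\ge k^{-3}$.
\end{proof}

\subsection{Comparing a large entry with all the others}
For a polynomial $P$, let $|P|$ be the polynomial obtained by replacing each coefficient by its absolute value. A family $(P_a)_{a\in[K]}$ of polynomials in $K$ variables has \emph{size} at most $Z$ if
\[
|P_a|(\theta)\le Z\theta_a^2\qquad\text{for all $a$ and all $\theta\ge0$ with $\|\theta\|_2\le1$.}
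\]

Comparing $p_a$ with every other entry by rational functions produces a denominator of degree proportional to $K$. The next lemma shows that when $p_a\ge1/k$, the numerator and denominator can be truncated at a degree independent of $K$.

\begin{lemma}\label{XY}
There are families $(X_a)$ and $(Y_a)$ of degree $2m+2$ and size $k^{O(m)}$ whose values at every $p$ with mode $y$ satisfy the following.
\begin{enumerate}
\item[(i)] If $p_a\le1/k$, then $|X_a(p)|,|Y_a(p)|\le2^{-m}p_a^2$.
\item[(ii)] If $p_a\ge1/k$, then $Y_a>0$. Moreover, $X_a/Y_a\ge3/4$ if $a=y$, and $X_a/Y_a\in[-3\eps,3\eps]$ if $a\ne y$.
\item[(iii)] If $p_a\ge4/k$, then $Y_a\ge2^m$. If $p_a\le4/k$, then $|Y_a(p)|\le8^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{One comparison.} Following Newman, let
\[
A(v)=\prod_{l=-L}^{L}\frac{2^l+v}{2^l+1}.
\]
For $v\in[2^{-L},2^L]$ we have $|A(-v)|\le A(v)/3$. Indeed, every ratio $|2^l-v|/(2^l+v)$ is at most one, and a ratio with $2^l\le v\le2^{l+1}$ is at most $1/3$. Define
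\[
Q(w)=A(1-w)^{2L},\qquad R(w)=Q(w)+wA(w-1)^{2L}.
\]
Then $0\le Q\le R$ on $[0,\infty)$, and
\begin{equation}\label{compare}
R(w)\le(1+\eps w)Q(w)\ \text{ on }[0,1-k^{-3}],\qquad
Q(w)\le\eps R(w)\ \text{ on }[1+k^{-3},k^2].
\end{equation}
Each linear factor of $A(1-w)$ and of $A(w-1)$ has both coefficients in $[-1,1]$. Hence the coefficients of $|Q|$ and $|R|$ are at most those of $(1+w)^h$, where $h=2L(2L+1)+1$.

We also need a lower bound on $R$. For $0\le w\le1/2$ we have $Q(w)\ge(1-w)^h\ge e^{-2hw}$. For $w\ge1/2$ we have $R(w)\ge\frac12A(0)^{2L}$, and $A(0)\ge2^{-(L+1)(2L+1)}$. Thus, for an absolute constant $C_2$,
\begin{equation}\label{Rlower}
R(w)\ge\exp(-C_2L^3\sqrt w)\qquad(w\ge0).
\end{equation}

\emph{Truncation.} Fix $a$, and expand in a formal variable $\xi$:
\[
\prod_{j\ne a}R(\xi p_j^2)=\sum_{i\ge0}G_i(p)\,\xi^i .
\]
Here $G_i$ is homogeneous of degree $2i$. Define
\[
Y_a=(kp_a/2)^{2m+2}\sum_{i=0}^mG_i(p)\,p_a^{-2i},
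\]
and define $X_a$ in the same way with $Q$ in place of $R$. These are polynomials of degree $2m+2$ that are divisible by $p_a^2$. The coefficient estimates that follow apply to both.

For $\theta\ge0$ and $\xi\ge0$ we have $\sum_i|G_i|(\theta)\,\xi^i\le\prod_j(1+\xi\theta_j^2)^h$. Taking $\xi=1$ shows that the size is at most $k^{2m+2}e^h$. Taking $\theta=p$ and $\xi=4k^2$, and using $1+v^2\le e^v$ for $v\ge0$, gives
\begin{equation}\label{coef}
|G_i(p)|\le e^{2hk}(2k)^{-2i}.
\end{equation}
If $kp_a\le1$, then \eqref{coef} yields $|Y_a(p)|\le4^{-m}e^{2hk}k^2p_a^2$. This proves (i).

Now let $p_a\ge1/k$, and put $w_j=(p_j/p_a)^2$ for $j\ne a$. Then $\sum_j\sqrt{w_j}\le k$ and $\sum_jw_j\le k^2$. By \eqref{Rlower}, $\prod_jR(w_j)\ge e^{-C_2kL^3}$. By \eqref{coef}, the terms with $i>m$ contribute at most $e^{2hk}4^{-m}\le\eps e^{-C_2kL^3}$ at $\xi=p_a^{-2}$. Put
\[
\lambda=(kp_a/2)^{2m+2}\prod_{j\ne a}R(w_j),\qquad \rho=\prod_{j\ne a}\frac{Q(w_j)}{R(w_j)}.
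\]
We have shown that $|Y_a(p)-\lambda|\le\eps\lambda$ and $|X_a(p)-\rho\lambda|\le\eps\lambda$.

If $a=y$, then every $w_j\le1-k^{-3}$, and \eqref{compare} gives $\rho\ge1-\eps k^2$. If $a\ne y$, then $w_y\in[1+k^{-3},k^2]$, and so $0\le\rho\le\eps$. This proves (ii).

If $p_a\ge4/k$, then $\lambda\ge4^{m+1}e^{-C_2kL^3}\ge2^{m+1}$. If $1/k\le p_a\le4/k$, then \eqref{coef} gives $|Y_a(p)|\le2\cdot4^{m+1}e^{2hk}\le8^m$. Together with (i), this proves (iii).
\end{proof}

\subsection{A test for each class}
Entries below $4/k$ are handled by a Chebyshev polynomial. For them the ratio of range to gap is $O(k^2)$, so degree $\tilde O(k)$ suffices again. This balance is the source of the cube root.

\begin{lemma}\label{ovr}
There is a family $(P_a)$ of degree $O(m)$ and size $k^{O(m)}$ such that, at every $p$ with mode $y$, we have $P_y\ge1$ and $P_a\le0$ for all $a\ne y$.
\end{lemma}
\begin{proof}
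Let $T_n$ be the Chebyshev polynomial of degree $n=2k(L+2)$. It is bounded by one on $[-1,1]$, it increases on $[1,\infty)$, and its coefficients have absolute sum at most $3^n$. Moreover,
\[
T_n\Bigl(1+\frac1{4k^2}\Bigr)\ge\frac12\Bigl(1+\frac1{2k}\Bigr)^n\ge2^{L+1}\ge2k^3 .
\]
Define
\[
H_a=1-\frac12\sum_{j\ne a}p_j^2\,T_n\Bigl(1+\frac k4(p_j-p_a)\Bigr)^2 .
\]
If $a\ne y$, the term $j=y$ gives $H_a\le-1$. If $a=y$ and $p_y\le4/k$, all arguments of $T_n$ lie in $[0,1]$, so $H_y\ge1/2$. For $\theta\ge0$ with $\|\theta\|_2\le1$ we have $|H_a|(\theta)\le(3k)^{2n}\le2^m/8$. Taking $\theta=p$ gives $|H_a(p)|\le2^m/8$.

Set
\[
P_a=4k^6\bigl(X_a-\tfrac12Y_a+p_a^2H_a\bigr).
\]
This family has the stated degree and size. We check the signs with Lemma \ref{XY}.

Let $a\ne y$. If $p_a\le1/k$, the bracket is at most $(2^{1-m}-1)p_a^2\le0$. Otherwise both $X_a-Y_a/2$ and $H_a$ are negative.

Let $a=y$. If $p_y\le1/k$, the bracket is at least $(\frac12-2^{1-m})p_y^2\ge k^{-6}/4$. If $1/k\le p_y\le4/k$, it is at least $p_y^2/2$. If $p_y\ge4/k$, it is at least $2^m/4-2^m/8$.
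\end{proof}

\subsection{Tests on a common scale}
\begin{lemma}\label{sum}
There is a family $(W_a)$ of degree $O(km)$ and size $k^{O(km)}$ such that, at every $p$ with mode $y$, we have $\sum_aW_a\ge1$ and $W_a\le0$ for all $a\ne y$.
\end{lemma}
\begin{proof}
We construct polynomial weights $\omega_a$ that are nonnegative at $p$ and satisfy
\begin{equation}\label{weights}
\omega_y\ge1,\qquad\sum_{a\ne y}\omega_a\le5\eps\,\omega_y .
\end{equation}

\emph{Weights for a large mode.} Let
\[
E_a=\sum_{S\subseteq[K]\setminus\{a\},\ |S|\le k}\ \prod_{j\in S}Y_j^2,\qquad
\nu_a=X_a^2E_a,\qquad \Pi=\prod_j(1+Y_j^2).
\]
At most $k$ entries of $p$ exceed $1/k$. By Lemma \ref{XY}(i), the other entries together contribute a factor of at most two to $\Pi$. Hence
\[
\frac{\Pi}{2(1+Y_a^2)}\le E_a\le\frac{\Pi}{1+Y_a^2}.
\]
Lemma \ref{XY} now gives $\sum_{a\ne y}\nu_a\le(9k\eps^2+4^{-m})\Pi\le\eps\Pi$. It also gives $\nu_y\ge\Pi/4$ if $p_y\ge4/k$, and $\Pi\le2^{7km+1}$ if $p_y\le4/k$.

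\emph{Weights for a small mode.} Let $\mu_a=(k^3p_a)^{n'}$ with $n'=64k^2L+1$. Then $\mu_y\ge1$ and $\sum_a\mu_a\le k^{3n'}$. If $p_y\le16/k$, then $p_a/p_y\le1-1/(16k^2)$ for $a\ne y$, and therefore
\[
\sum_{a\ne y}\frac{\mu_a}{\mu_y}\le e^{-4L}\sum_{a\ne y}\frac{p_a}{p_y}\le e^{-4L}k^3\le\eps .
\]

\emph{Combining the weights.} Let $\sigma=\sum_j(kp_j/8)^{8km}$ and $\omega_a=\mu_a+\sigma\nu_a$. There are three cases.
\begin{itemize}
\item If $p_y\le4/k$, then $\sigma\le k2^{-8km}$, so $\sigma\Pi\le1$. Thus $\sum_{a\ne y}\omega_a\le\eps\mu_y+\eps$.
\item If $4/k\le p_y\le16/k$, then $\sum_{a\ne y}\omega_a\le\eps\mu_y+4\eps\sigma\nu_y$.
\item If $p_y\ge16/k$, then $\sigma\nu_y\ge2^{8km}/4\ge k^{3n'}/\eps$. Thus $\sum_{a\ne y}\omega_a\le5\eps\sigma\nu_y$.
\end{itemize}
This proves \eqref{weights}. Finally, define
\[
W_a=\omega_a\sum_j\omega_j\bigl(1+2k^3(p_a-p_j)\bigr).
\]
By antisymmetry, $\sum_aW_a=(\sum_a\omega_a)^2\ge1$. For $a\ne y$, the sum over $j$ is at most $-\omega_y+5\eps(1+2k^3)\omega_y\le0$.

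All the polynomials above have degree $O(km)$. For $\theta\ge0$ with $\|\theta\|_2\le1$, we have
\[
|E_a|(\theta)\le\sum_{i\le k}\Bigl(\sum_j|Y_j|(\theta)^2\Bigr)^i\le k^{O(km)},\qquad |\sigma|(\theta)\le k^{8km}.
\]
Hence $(\omega_a)$ has size $k^{O(km)}$, and so does $(W_a)$.
\end{proof}

\subsection{Comparators in the kernel space}
For a polynomial $f(\x)=\sum_i\langle F_i,\x^{\otimes i}\rangle$, let $\|f\|_*$ be the infimum of $\sum_i2^{i/2}\|F_i\|_2$ over all such representations. This norm is submultiplicative. It dominates $\|f\|_{\mathcal H}$, because $\kappa$ has the feature map $(2^{-i/2}\x^{\otimes i})_{i\ge0}$.

We have $\sum_j\|s_j\|_*^2\le2B^2$, and so $\|S_i\|_*\le(\sqrt2B)^i$ for $i=2,3$. Thus there is $\Gamma=O((\alpha B)^3)$ with $\|r\|_*\le\Gamma$ and $\sum_j\|r_j\|_*^2\le\Gamma^2$.

Given a family $(P_a)$ of degree at most $\ell$ and size $Z$, define the polynomials
\[
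f_a^\star(\x)=r^\ell\,P_a(r_1/r,\dots,r_K/r).
\]
With $\theta_j=\|r_j\|_*/\Gamma$, submultiplicativity gives $\|f_a^\star\|_*\le\Gamma^\ell|P_a|(\theta)\le\Gamma^\ell Z\theta_a^2$. Hence $f^\star=(f_a^\star)_a\in\mathcal H^K$ has norm at most $V=\Gamma^\ell Z$, and we may assume $V\ge1$. By Lemma \ref{simplex}, on every regular example $f^\star$ inherits the inequalities of Lemma \ref{ovr} or Lemma \ref{sum}. The corresponding values of $V$ are $(\alpha B)^{O(m)}$ and $(\alpha B)^{O(km)}$.

\subsection{Counting mistakes}
\emph{Part (a).} Take $f^\star$ from Lemma \ref{ovr}. An update of $f_a$ by $\pm\kappa(\x_t,\cdot)/4$ changes $\|f-f^\star\|^2$ by at most
\[
\pm\tfrac12\bigl(f_a(\x_t)-f_a^\star(\x_t)\bigr)+\tfrac18 .
\]
On a regular example this is at most $-1/8$. Indeed, a subtraction has $f_a(\x_t)\ge1/2$ and $f_a^\star(\x_t)\le0$, while an addition has $f_a(\x_t)<1/2$ and $f_a^\star(\x_t)\ge1$. On any other example the change is at most $-1/8+2V$, since $|f_a^\star(\x_t)|\le\sqrt2V$. So there are at most $8V^2+16VN$ updates.

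Every mistake in a round without exploration causes an update. Every exploring round causes an update with conditional probability $1/K$. The expected number of mistakes is therefore at most $K(8V^2+16VN)$. Since $m=O(\alpha^{1/3}\log^3\alpha)$, this proves (a).

\emph{Part (b).} Take $f^\star$ from Lemma \ref{sum}. Algorithm D keeps $\sum_if_i=0$, so $f_{\tilde y_t}(\x_t)\ge0$. Each update has norm at most $\sqrt2$ and has inner product $-f_{\tilde y_t}(\x_t)\le0$ with $f$. After $M$ mistakes we thus have $\|f\|^2\le2M$. Each update changes $\langle f,f^\star\rangle$ by
\[
\frac1K\sum_if_i^\star(\x_t)-f^\star_{\tilde y_t}(\x_t).
\]
This is at least $1/K$ on a regular example, and at least $-\sqrt2V$ on any example. Hence $(M-N)/K-\sqrt2VN\le V\sqrt{2M}$, which gives
\[
M\le2K^2V^2+2N(1+\sqrt2KV).
\]
Since $km=O(\alpha^{2/3}\log^3\alpha)$, this proves (b). \qed

\section{Proof of Theorem \ref{thm:lower}}
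In this appendix $k=\lfloor(\alpha/16)^{1/3}\rfloor-1$. Both forms of LWE can be written as sums of $k$ table entries. That is, ${\bf a}$ determines indices $i_1,\dots,i_k\in[J]$, the secret determines tables $\phi_l:[J]\to\{0,\dots,q-1\}$, and
\[
{\bf a}^\top{\bf z}\equiv\sum_{l=1}^k\phi_l(i_l)\pmod q .
\]
For sparse LWE, $i_l$ lists the position and value of the $l$-th nonzero entry, so $J=nq$. For ordinary LWE with $k\mid n$, $i_l$ is the $l$-th block of $n/k$ entries, so $J=q^{n/k}$.

\subsection{Regular examples from LWE samples}
Given a sample and a bit $\xi$, let $b'\in\{0,\dots,q-1\}$ be the residue of $b+\xi\lfloor q/2\rfloor$. With ${\bf e}_i$ the standard basis of $\mathbb R^J$, put
\[
{\bf v}=({\bf e}_{i_1},\dots,{\bf e}_{i_k},\,b'/q,\,1),\qquad \x=\frac{{\bf v}\otimes{\bf v}}{k+2}.
\]
Then $\|\x\|\le1$ and $d=(kJ+2)^2$. We use the $K=k+2$ labels $0,1,\dots,k+1$.

\begin{lemma}\label{embed}
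For each secret there is a comparator of norm at most $300k^4J$ with the following property. Every $\x$ built from an LWE sample is $\alpha$-regular for some label $y$, and $y=0$ if and only if $\xi=0$.
\end{lemma}
\begin{proof}
Let $\tau=(\sum_l\phi_l(i_l)-b')/q\in(-1,k)$. If $\xi=0$, then $\tau$ is within $1/32$ of an integer. If $\xi=1$, it is within $1/16$ of one of the points $c_j=j-3/2$, $j\in[k+1]$. Define the scores
\[
s_0=0,\qquad s_j=2-16(\tau-c_j)^2\quad(j\in[k+1]).
\]
If $\xi=0$, then $s_j\le2-16(15/32)^2<-1$ for all $j\ge1$. If $\xi=1$, the nearest center has score greater than one, and all other scores are at most zero. So the margin is at least one. All scores lie in an interval of length $16(k+1)^2$, so the spread is at most $16(k+1)^3\le\alpha$.

We can write $\tau-c_j={\bf w}_j^\top{\bf v}$ with $\|{\bf w}_j\|^2\le kJ+1+k^2$. Let ${\bf o}$ be the unit vector that selects the last coordinate of ${\bf v}$. The scores are realized by $\uu_0=0$ and
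\[
\uu_j=(k+2)(2\,{\bf o}\otimes{\bf o}-16\,{\bf w}_j\otimes{\bf w}_j).
\]
Each of these has norm at most $150k^3J$, which gives the claimed bound.
\end{proof}

\subsection{From a learner to a distinguisher}
\begin{lemma}\label{reduce}
Let $300k^4J\le B$, and let $M$ be a positive integer. Suppose that a learner makes at most $M$ expected mistakes on every sequence, with the above $K$ and $d$, that is $\alpha$-regular for a comparator of norm at most $B$. Then one run of the learner for $T=2500M^2$ rounds distinguishes $T$ LWE samples from null samples with advantage at least $0.7$.
\end{lemma}
\begin{proof}
Draw independent bits $\xi_t$ with mean $1/(100M)$. Present the instance built from the $t$-th sample and $\xi_t$, and respond as follows.
\begin{itemize}
\item If $\tilde y_t=0$, answer ``correct'' when $\xi_t=0$ and ``wrong'' when $\xi_t=1$.
\item If $\tilde y_t\ne0$, answer ``wrong'' when $\xi_t=0$, and abort when $\xi_t=1$.
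\end{itemize}
Accept as soon as $10M$ answers have been ``wrong''. Reject after an abort, or if the samples run out.

For LWE samples, Lemma \ref{embed} gives a regular sequence that is independent of the learner's coins, and every answer given is truthful. By Markov's inequality, we accept with probability at most $0.1$.

For null samples, the current instance is independent of $\xi_t$ given the past, and hence so is $\tilde y_t$. Each nonzero proposal thus causes an abort with conditional probability $1/(100M)$. There are at most $10M$ such proposals, so an abort has probability at most $0.1$. The sum $\sum_{t\le T}\xi_t$ has mean $25M$, and by the Chernoff bound it is at least $10M$ with probability at least $0.9$. In a run with no abort, every round with $\xi_t=1$ is answered ``wrong''. So we accept with probability at least $0.8$.
\end{proof}

We have $K\le B$ and $d\le B^2$. For a $g$-efficient learner, the distinguisher is therefore a circuit of size $(BM)^{O(g)}$, after its coins are fixed by averaging.

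\subsection{Choice of parameters}
Suppose that the conclusion of Theorem \ref{thm:lower} fails for arbitrarily large $B$. We apply Lemma \ref{reduce} with $M$ rounded up.

\emph{Part (a).} Take $n=\lfloor B^{1/(C_0+2)}\rfloor$. Since $k$ is constant and $J\le n^{C_0+1}$, we have $300k^4J\le B$ for large $B$. If $c$ is small in terms of $c_0$ and $C_0$, then $M=\lceil B^{c\alpha^{1/3}}\rceil$ satisfies $2500M^2\le n^{c_0k}$. The distinguisher has size polynomial in $n$. This contradicts Assumption \ref{sparse}.

\emph{Part (b).} We may assume $C_0\ge1$ and $c\le1/(8C_0)$. Take
\[
n=k\Bigl\lfloor\frac{\log B}{8C_0\log\alpha}\Bigr\rfloor .
\]
Since $\alpha\le B^c$, the floor is at least one, and so $n=\Omega(\alpha^{1/3}\log B/\log\alpha)$. Since $\log B\le\alpha$, we have $n\le\alpha^2$. Hence $q\le\alpha^{2C_0}$ and $J\le B^{1/4}$, so $300k^4J\le B$ for large $B$.

With $M=\lceil B^{c\alpha^{1/3}/\log\alpha}\rceil$, the logarithm of the size of the distinguisher is
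\[
O\bigl(g\,(1+c\alpha^{1/3}/\log\alpha)\log B\bigr).
\]
This is less than $c_0n$ when $c$ is small and $B$, and hence $\alpha$, is large. This contradicts Assumption \ref{dense}. \qed

\end{document}
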